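# Envelope Sampling: One Training Set for All Isotropic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose points for labeling before the regression model is known. For any unlabeled pool in any dimension, we construct one training set that serves every isotropic kernel of effective dimension at most $b$, at every bandwidth and every regularization level $\lambda\ge\lambda_0$. Up to factors polynomial in iterated logarithms and $\log(1/\varepsilon)$, its size is $(b/\varepsilon)\log(2/(b\lambda_0))$. From its labels we recover all the corresponding kernel ridge regression models at once, each within an expected factor $1+\varepsilon$ of the objective value attained by labeling the whole pool. The labels are arbitrary. The same result holds for dot-product kernels on the sphere, including neural tangent kernels of every depth. A lower bound, valid even for adaptive selection, shows that this size is optimal up to the factors just mentioned. Since a known kernel needs only $O(b/\varepsilon)$ labels, not knowing the model costs essentially one logarithm.

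## 1 Introduction

In many scientific regression tasks, features are cheap and each label requires a simulation or an experiment. Labels also outlive the model for which they were bought: the kernel is replaced, its bandwidth is tuned, and the regularization is changed. A good training set should survive these changes.

Climaco and Garcke (2024, 2025) pursue this goal through *passive and model-agnostic* sampling, which uses only the features. For Lipschitz models they bound the expected error by a weighted fill distance. Their Density-Aware Farthest Point Sampling (DA-FPS) approximately minimizes an estimate of that distance, and it performs well with Gaussian kernels, Cauchy kernels and neural networks. Their theory does not, however, compare the selected set with one designed for the model that is eventually used. This leaves a basic question open: **how many more labels are needed when the model is unknown?**

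A Lipschitz bound cannot answer this question, because it ignores the smoothness that kernel models exploit. Treating a grid of bandwidths one at a time is also problematic. The usual comparison between the kernels $e^{-t\|x-x'\|^2}$ and $e^{-t'\|x-x'\|^2}$ loses a factor $(t'/t)^{d/2}$, and molecular descriptors have hundreds of dimensions.

We answer the question almost exactly for isotropic and dot-product kernels. We show that, on any pool, all such models of effective dimension at most $b$ fit inside one *envelope* of size about $b\log(1/(b\lambda_0))$. Sampling from the envelope gives a passive, model-agnostic training set. We also show that the logarithm is necessary. The main tool is a dimension-free inequality that compares two kernel matrices through the difference of their log-determinants.

Section 2 discusses earlier results and Section 3 fixes the setting. Section 4 states the envelope theorem, from which Section 5 derives the algorithm. Section 6 gives an example, and Section 7 states the upper and lower bounds on the number of labels. All proofs are in the appendices.

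## 2 Related work

Geometric coverage bounds underlie the selection methods of Sener and Savarese (2018) and Climaco and Garcke (2024, 2025). Equilbey (2026) examines the roles of mean and maximal coverage. Cohen-Addad et al. (2026) use low-rank structure to select data that approximate an average loss.

For one known model, leverage score sampling is the standard tool (Alaoui and Mahoney, 2015; Musco and Musco, 2017). Chen and Price (2019) show that $O(D/\varepsilon)$ labels suffice for least squares in a known $D$-dimensional space. Huang et al. (2024) sample for a finite list of models using the pointwise maximum of their Lewis weights. Their bound can grow linearly with the length of the list.

The closest result is the universal sampling theorem of Avron et al. (2019). On an interval with the uniform measure, one sampling density works for all stationary kernels, with a number of samples nearly linear in the effective dimension. Meyer and Musco (2020) study hyperparameter tuning in that setting, and Erdélyi et al. (2020) treat Gaussian and Laplace measures on the line. These works allow more kernels than we do, but rely on Fourier inequalities for specific one-dimensional measures. To our knowledge, no comparable theorem was known for arbitrary data in arbitrary dimension.

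## 3 Problem definition

This section specifies the models that a training set must serve. The pool is $x_1,\dots,x_n\in\mathbb R^d$, with repetitions allowed. The unknown label vector $y\in\mathbb R^n$ is fixed and arbitrary.

For a kernel $K$ with $K(x,x)=1$ and $\lambda>0$, kernel ridge regression on the fully labeled pool minimizes
$$J_{K,\lambda}(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_K^2 .$$
Let $J^*_{K,\lambda}$ be the minimum. Let $f_z$ be the minimizer when $y$ is replaced by $z$; it is linear in $z$. Put
$$A=\frac{(K(x_i,x_j))_{i,j}}{n\lambda},\qquad \operatorname{ed}(A)=\operatorname{tr}A(I+A)^{-1}.$$
The number $\operatorname{ed}(A)$ is the *effective dimension*. With $Q(f)=\frac1n\sum_i f(x_i)^2+\lambda\|f\|_K^2$, the closed form of the minimizer gives
$$J^*_{K,\lambda}=\tfrac1n\,y^\top(I+A)^{-1}y,\qquad J_{K,\lambda}(f)-J^*_{K,\lambda}=Q(f-f_y),\qquad Q(f_z)=\tfrac1n\,z^\top A(I+A)^{-1}z. \tag{1}$$

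We fix one of the following two classes.

* **Isotropic kernels.** Here $K(x,x')=\int_0^\infty e^{-t\|x-x'\|^2}\,d\mu(t)$ for a probability measure $\mu$. These are all the normalized continuous radial kernels that are positive definite in every dimension (Schoenberg, 1938). They include the Gaussian, Laplace, Matérn and Cauchy kernels at all bandwidths. Let $\Delta$ be the ratio of the largest to the smallest nonzero distance in the pool.
* **Power series kernels.** Here $K=\sum_{t\ge0}a_t\kappa^t$, where $a_t\ge0$, $\sum_t a_t=1$, and $\kappa$ is any given real kernel with $\kappa(x,x)=1$. Taking $\kappa(x,x')=\langle x,x'\rangle$ on the unit sphere gives all normalized continuous dot-product kernels valid in every dimension (Schoenberg, 1942). These include the normalized neural tangent kernels of fully connected networks (Jacot et al., 2018). Let $1/\Delta$ be the smallest nonzero value of $1-|\kappa(x_i,x_j)|$.

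If there is no nonzero value in the definition of $\Delta$, set $\Delta=1$.

**Definition 3.1.** Let $1\le b\le1/\lambda_0$. A pair $(K,\lambda)$, or its matrix $A$, is *admissible* if $K$ belongs to the class, $\lambda\ge\lambda_0$, and $\operatorname{ed}(A)\le b$.

The condition $b\le1/\lambda_0$ is no restriction, since $\operatorname{ed}(A)\le\operatorname{tr}A=1/\lambda$. Our bounds use
$$L=\Big\lfloor\log_2\frac{2}{b\lambda_0}\Big\rfloor,\qquad \Lambda_\varepsilon=\log_2\Big(\frac4\varepsilon\log_2\frac{4\Delta}{\lambda_0}\Big).$$
For fixed $\varepsilon$, and $\Delta$ and $1/\lambda_0$ polynomial in $n$, we have $L=O(\log n)$ and $\Lambda_\varepsilon=O(\log\log n)$. All implied constants are absolute. Running times count real arithmetic operations and eigendecompositions.

## 4 Bound for all admissible models

This section contains the structural result behind the algorithm.

**Theorem 4.1 (Envelope).** For every pool and $0<\eta\le1/4$ there are a subspace $V\subseteq\mathbb R^n$ and a matrix $B\succeq0$ with
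$$\dim V+\operatorname{tr}B=O(bL\Lambda_\eta^5)$$
such that every admissible $A$ satisfies
$$v^\top Av\le v^\top Bv+2\eta\|v\|^2\qquad\text{for all }v\perp V. \tag{2}$$
The pair $(V,B)$ can be computed from the features in time polynomial in $n$, $d$ and $\log(\Delta/(\eta\lambda_0))$.

For a single $A$, an envelope of size $O(b)$ is immediate. Take for $V$ the span of the eigenvectors with eigenvalue above $1$, and for $B$ the rest of $A$. Theorem 4.1 says that the entire infinite-dimensional class needs little more. Its proof, in Appendix B, rests on the following inequality.

A *correlation matrix* is a real positive semidefinite matrix with unit diagonal. The symbol $\circ$ denotes the entrywise product.

**Lemma 4.2.** Let $M$ be real positive definite, let $E$ be a correlation matrix, and put $M'=M\circ E\circ E$. For every $\theta>0$, the number of positive eigenvalues of $M-e^\theta M'$ is at most
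$$\frac8{\theta^2}\log\frac{\det M'}{\det M}.$$

The proof is in Appendix A. Narrowing a Gaussian kernel is an operation of the form $M\mapsto M'$ on $M=I+A$. By the lemma, every direction in which the wider kernel is substantially larger is paid for by an increase of the log-determinant. The bound on the effective dimension limits the total increase, over all bandwidths, to $bL$.

## 5 Envelope Sampling

We now turn the envelope into a selection rule. We use one published result.

**Fact 5.1** (Chen and Price, 2019, with constant accuracy). Given a $D$-dimensional subspace $V_1\subseteq\mathbb R^n$, a polynomial-time randomized algorithm chooses $O(D)$ indices and weights without seeing $y$. For every $y$, the weighted least squares fit $\hat y_0\in V_1$ on these indices satisfies $\mathbb E\|y-\hat y_0\|^2\le2\operatorname{dist}(y,V_1)^2$.

**Algorithm 1: Envelope Sampling**

*Input:* the unlabeled pool, $b$, $\lambda_0$ and $\varepsilon\in(0,1]$.

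*Selection.*

1. Compute $(V,B)$ from Theorem 4.1 with $\eta=\varepsilon/60$.
2. Let $V_1$ be spanned by $V$ and the eigenvectors of $B$ with eigenvalue above $1$. Select the indices that Fact 5.1 gives for $V_1$.
3. Put $F=2P_V+2P_{V^\perp}BP_{V^\perp}$, where $P$ denotes orthogonal projection. Independently select $m=\lceil\operatorname{tr}F/\eta\rceil$ further indices $i_1,\dots,i_m$ with probabilities $p_i=F_{ii}/\operatorname{tr}F$.

*Prediction, after the selected points have been labeled.*

4. Compute $\hat y_0$ as in Fact 5.1. Let $\Pi$ project onto the eigenvectors of $F$ with eigenvalue above $\eta$, and set
$$\hat y=\hat y_0+\frac1m\sum_{k=1}^m\frac{(y-\hat y_0)_{i_k}}{p_{i_k}}\,\Pi e_{i_k}.$$
5. For any $(K,\lambda)$ requested later, return $\hat f_{K,\lambda}=f_{\hat y}$, the model trained on the imputed labels $\hat y$.

If $F=0$, the second sample is omitted and $\hat y=\hat y_0$. Steps 1–3 use no labels, and steps 1–4 do not depend on $(K,\lambda)$.

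## 6 Simple illustration

The following pool shows why one training set must be larger than any single model requires. It has groups $g=0,\dots,L'-1$. Group $g$ consists of $\nu$ locations $4^{-g}e_{g,1},\dots,4^{-g}e_{g,\nu}$, each repeated $4^g$ times. All the vectors $e_{g,i}$ are orthonormal.

Consider a Gaussian kernel of width $4^{-g}$ with $n\lambda$ of order $4^g$. It barely distinguishes the locations of later groups, because they are too close together. It nearly ignores earlier groups, because they carry too little mass. Its effective dimension is therefore $O(\nu)$, and it is spent mostly on group $g$. Each model needs labels from its own group, so a model-agnostic set needs labels from all $L'$ groups. Theorem 7.3 makes this precise.

## 7 Analysis of Envelope Sampling

This section states the guarantees of Algorithm 1 and their near optimality. Let $J_{\min}$ be the infimum of $J^*_{K,\lambda}$ over all admissible pairs.

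**Theorem 7.1.** Algorithm 1 labels $O(bL\Lambda_\varepsilon^5/\varepsilon)$ points. For every pool and every $y\in\mathbb R^n$,
$$\mathbb E\ \sup_{(K,\lambda)\ \text{admissible}}\Big[J_{K,\lambda}(\hat f_{K,\lambda})-J^*_{K,\lambda}\Big]\le\varepsilon J_{\min},
\qquad \mathbb E\,\frac1n\|y-\hat y\|^2\le12J_{\min}.$$

The proof is in Appendix C. The supremum is inside the expectation, so the kernel and its parameters may be chosen after seeing the labels. By (1), the first bound also controls the distance to the fully trained model, both on the pool and in the kernel norm. The second bound says that $\hat y$ competes with the best admissible model without any tuning.

The envelope also gives a guarantee for the mean absolute error over the pool, denoted MAE.

**Corollary 7.2.** Let $\varepsilon\in(0,1)$ and $D=bL\Lambda_{1/4}^5$. A passive, model-agnostic selection of $O(\varepsilon^{-2}D\log(D/\varepsilon))$ points yields predictions $\tilde y$ that satisfy, with probability at least $0.9$,
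$$\operatorname{MAE}(\tilde y)\le(1+\varepsilon)\inf_{(K,\lambda)\ \text{admissible}}\ \inf_f\Big[\operatorname{MAE}(f)+\sqrt{2\lambda}\,\|f\|_K\Big].$$

When $(K,\lambda)$ is known, Algorithm 1 with the single-model envelope of Section 4 uses $O(b/\varepsilon)$ labels. The additional factor $L$ cannot be avoided, even for Gaussian kernels alone and even by active learning.

**Theorem 7.3.** Let $2\le b\le1/\lambda_0$ and $0<\varepsilon\le1/6$. There is a pool with $\Delta\le4/(b\lambda_0)$ and the following property. Suppose a randomized algorithm queries at most $m$ labels, possibly adaptively, is then given an admissible Gaussian pair $(K,\lambda)$, and returns $\hat f$. If
$$\mathbb E\,J_{K,\lambda}(\hat f)\le(1+\varepsilon)J^*_{K,\lambda}$$
for every $y$ and every such pair, then $m>bL/(96\varepsilon)$.

The proof is in Appendix D. Theorems 7.1 and 7.3 match in $b$, $L$ and $\varepsilon$ up to the factor $\Lambda_\varepsilon^5$.

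## 8 Conclusion

For isotropic kernel regression, model-agnostic sampling costs essentially one logarithmic factor more than sampling for a known model. The upper bound holds on every pool, in every dimension and for all labels.

We do not know whether the factor $\Lambda_\varepsilon^5$ can be removed. The result assumes a fixed feature representation, so it does not cover learned metrics or networks of finite width. The algorithm uses eigendecompositions of $n\times n$ matrices and is slower than DA-FPS. We have not tested it numerically.

## Notation

| Symbol | Meaning |
|---|---|
| $A$, $\operatorname{ed}(A)$ | Kernel matrix divided by $n\lambda$, and its effective dimension |
| $b$, $\lambda_0$ | Largest effective dimension and smallest regularization |
| $\Delta$ | Spread of the pool |
| $L$, $\Lambda_\varepsilon$ | Logarithmic and lower-order factors |
| $(V,B)$ | Envelope |
| $G_t$, $H(w,t)$ | $C^{\circ t}/n$ and $\log\det(I+wG_t)$ (Appendix B) |

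## Appendix A. Proof of Lemma 4.2

We represent $E$ by anticommuting matrices, as in Tsirelson (1987) and in Ricard's (2008) dilation of Schur multipliers. This representation is used only in the proof.

Write $E_{ij}=\langle z_i,z_j\rangle$ with unit vectors $z_i\in\mathbb R^n$. Put $N=2^n$ and
$$\gamma_k=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(k-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(n-k)},\qquad \Gamma_i=\sum_{k=1}^n z_{ik}\gamma_k.$$
The $\gamma_k$ are symmetric, square to $I$ and anticommute. Hence $\Gamma_i^2=I$ and $\operatorname{tr}\Gamma_i\Gamma_j=NE_{ij}$. The block diagonal matrix $U=\operatorname{diag}(\Gamma_1,\dots,\Gamma_n)$ is therefore symmetric and orthogonal. For an $n\times n$ matrix $P$, write $\widehat P=P\otimes I_N$.

For positive definite $X,Y$ of order $nN$, consider Stein's loss
$$\mathcal D(X,Y)=\operatorname{tr}(Y^{-1}X)-\log\det(Y^{-1}X)-nN=\sum_\xi(\xi-1-\log\xi),$$
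where $\xi$ runs over the eigenvalues of $Y^{-1}X$. It is unchanged when both arguments are conjugated by $U$. All summands are nonnegative, and those with $\xi>e^{\theta/2}$ exceed $\theta^2/8$. Thus
$$v^\top Xv\le e^{\theta/2}v^\top Yv\quad\text{on a subspace of codimension at most }8\theta^{-2}\mathcal D(X,Y). \tag{3}$$

If $P$ is positive definite, so is $P\circ E$. The $(i,j)$ block of $U\widehat PU$ is $P_{ij}\Gamma_i\Gamma_j$, which gives
$$\operatorname{tr}\big((\widehat{P\circ E})^{-1}U\widehat PU\big)=N\sum_{i,j}\big((P\circ E)^{-1}\big)_{ji}P_{ij}E_{ij}=nN.$$
Consequently
$$\mathcal D\big(U\widehat PU,\widehat{P\circ E}\big)=N\log\frac{\det(P\circ E)}{\det P}. \tag{4}$$

Let $Y=U(\widehat{M\circ E})U$. Apply (4) to $P=M$ and conjugate both arguments by $U$. Then apply (4) to $P=M\circ E$. Adding the two identities gives
$$\mathcal D(\widehat M,Y)+\mathcal D(Y,\widehat{M'})=Nh,\qquad h=\log\frac{\det M'}{\det M}.$$
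By (3), the form $(M-e^\theta M')\otimes I_N$ is nonpositive on a subspace of codimension at most $8Nh/\theta^2$. It therefore has at most that many positive eigenvalues. Each eigenvalue of $M-e^\theta M'$ is repeated $N$ times, which proves the lemma. ∎

## Appendix B. Proof of Theorem 4.1

Both $\operatorname{ed}(P)$ and $\log\det(I+P)$ are monotone in the positive semidefinite order. Also, $\operatorname{ed}(uP)\le u\operatorname{ed}(P)$ for $u\ge1$. We use one further known fact (Bapat and Sunder, 1985): for $P\succeq0$, a correlation matrix $E$ and a concave function $\varphi$,
$$\operatorname{tr}\varphi(P\circ E)\ge\operatorname{tr}\varphi(P). \tag{5}$$
Indeed, let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $P\circ E$ and $P$. The matrix with entries $u_i^\top((v_jv_j^\top)\circ E)u_i$ is doubly stochastic and maps the spectrum of $P$ to that of $P\circ E$. Jensen's inequality gives (5).

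### Step 1. Reduction to finitely many entrywise powers

We construct a correlation matrix $C$ and an integer $T\ge1$ with $\log T=O(\log(\Delta/(\eta\lambda_0)))$. Put $G_t=C^{\circ t}/n$, where $C^{\circ0}$ is the all-ones matrix. For every admissible $A$ we will find $\alpha_0,\dots,\alpha_T\ge0$ such that, with $\alpha_{\ge s}=\sum_{t\ge s}\alpha_t$,
$$\Big\|A-\sum_t\alpha_tG_t\Big\|\le\eta,\qquad \alpha_{\ge0}\le\frac1{\lambda_0},\qquad \operatorname{ed}(\alpha_{\ge s}G_s)\le b\quad(0\le s\le T). \tag{6}$$

Put $\zeta=\eta\lambda_0$.

*Isotropic kernels.* Assume the diameter $\rho$ of the pool is positive; otherwise take $C$ all ones, $T=1$, $\alpha_0=1/\lambda$ and $\alpha_1=0$. Set
$$\delta=\zeta/\rho^2,\qquad C_{ij}=e^{-\delta\|x_i-x_j\|^2},\qquad T=\lceil\Delta^2\zeta^{-1}\log(1/\zeta)\rceil.$$
Replace the Gaussian component with parameter $t$ by $C^{\circ k}$, where $k=\min(\lfloor t/\delta\rfloor,T)$. If $k=\lfloor t/\delta\rfloor$, each entry changes by at most $\delta\rho^2=\zeta$. Otherwise the old and new entries both equal $1$ or both lie in $[0,\zeta]$.

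*Power series kernels.* Set $C_{ij}=\kappa(x_i,x_j)$ and $T=1+\lceil\Delta\log(1/\zeta)\rceil$. Keep each power $t\le T$. Replace each $t>T$ by the $k\in\{T-1,T\}$ of the same parity. Entries with $|C_{ij}|=1$ do not change, and the others change by at most $(1-1/\Delta)^{T-1}\le\zeta$.

In both cases let $\lambda\alpha_k$ be the mixture mass sent to $k$. The entries of $A$ change by at most $\eta/n$, which gives the first two claims in (6).

Every component sent to some $k\ge s$ is the entrywise product of $C^{\circ s}$ with a correlation matrix. Hence $A\succeq(\alpha_{\ge s}G_s)\circ E$ for some correlation matrix $E$. Now (5) gives the third claim.

Define $H(w,t)=\log\det(I+wG_t)$. By (5), both $H(w,t)$ and $\operatorname{ed}(wG_t)$ are nondecreasing in $t$. Fix the smallest positive integers $r,q,\ell$ with
$$20(r+1)L\,2^{-r}\le\eta,\qquad 3^{q-1}\ge2^r/\lambda_0,\qquad 2^\ell\ge1+(4q^2+1)(1+\log_2T).$$
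Then $r,\ell=O(\Lambda_\eta)$.

### Step 2. A small set of test exponents

**Claim.** Let $\mathcal P\subseteq\{0,\dots,T\}$ be a nonempty arithmetic progression of difference $2$. There is $\mathcal N\subseteq\mathcal P$ with $|\mathcal N|\le2^\ell$ such that every unit vector $v$ satisfies
$$\max_{s\in\mathcal P}v^\top G_sv\le2\max_{s\in\mathcal N}v^\top G_sv+3^{1-q}. \tag{7}$$

*Proof.* Put $0$ into $\mathcal N$ if $0\in\mathcal P$. Split the other elements into pieces according to the ranges $[2^i,2^{i+1})$. It suffices to choose $4q^2+1$ points in each piece.

Let a piece have endpoints $\sigma\le\sigma'$ and length $\tau=\sigma'-\sigma$. If $\tau\le8q^2$, choose all its points. Otherwise, round $4q^2+1$ equally spaced points of $[\sigma,\sigma']$ to nearest elements of the piece. Every point of $[\sigma,\sigma']$ is then within $\tau/(8q^2)+1\le\tau/(4q^2)$ of a chosen point.

The parity of $s$ is fixed, so on the piece
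$$v^\top G_sv=\sum_{i,j:\ C_{ij}\ne0}c_{ij}e^{-s\beta_{ij}},\qquad \beta_{ij}=-\log|C_{ij}|\ge0,\qquad \sum|c_{ij}|\le\frac{\|v\|_1^2}n\le1.$$
Let $p$ be the Taylor polynomial of degree $q$ of this sum at the midpoint $\bar s$. On $[\sigma,\sigma']$ we have $|s-\bar s|\le\bar s/3$. The $k$-th Taylor term of $e^{-s\beta}$ therefore has absolute value at most $3^{-k}e^{-\bar s\beta}(\bar s\beta)^k/k!\le3^{-k}$. So $p$ has error at most $3^{-q}$ on the interval.

Markov's polynomial inequality gives $\|p'\|_\infty\le2q^2\|p\|_\infty/\tau$ on $[\sigma,\sigma']$. Hence $\|p\|_\infty$ is at most twice the maximum of $|p|$ over the chosen points. Since $v^\top G_sv\ge0$, inequality (7) follows. ∎

### Step 3. One subspace for an interval of exponents

**Claim.** Let $\mathcal I\subseteq\{0,\dots,T\}$ be a nonempty interval and $w\le2^r/\lambda_0$. Put $h=H(w,\max\mathcal I)-H(w,\min\mathcal I)$. There is a subspace $W$ with
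$$\operatorname{codim}W\le4\operatorname{ed}(wG_{\max\mathcal I})+16\ell^3h,\qquad w\,v^\top G_sv\le10\|v\|^2\quad(s\in\mathcal I,\ v\in W). \tag{8}$$

*Proof.* We treat each nonempty parity class of $\mathcal I$ separately and intersect the resulting subspaces. List the test exponents of the class as $s_0>s_1>\cdots$, and put $M_k=I+wG_{s_k}$.

We use dyadic chaining in the manner of Rademacher and Menshov. For $k\ge1$, let $\pi(k)$ be $k$ with its lowest nonzero binary digit set to zero. Then
$$M_{\pi(k)}=M_k\circ E\circ E,\qquad E=C^{\circ(s_{\pi(k)}-s_k)/2}.$$
By Lemma 4.2, $v^\top M_kv\le e^{1/\ell}v^\top M_{\pi(k)}v$ holds on a subspace of codimension at most
$$8\ell^2\big(H(w,s_{\pi(k)})-H(w,s_k)\big).$$
For a fixed position of the lowest nonzero digit, the index intervals $[\pi(k),k]$ are disjoint. There are at most $\ell$ positions, so these codimensions sum to at most $8\ell^3h$.

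Intersect all these subspaces with the span of the eigenvectors of $wG_{s_0}$ whose eigenvalue is at most $1$. This adds at most $2\operatorname{ed}(wG_{\max\mathcal I})$ to the codimension.

Every $k$ reaches $0$ after at most $\ell$ applications of $\pi$. A unit vector $v$ in the intersection thus satisfies $v^\top M_kv\le2e$ for all $k$. By (7),
$$w\,v^\top G_sv\le2(2e-1)+w3^{1-q}<10$$
throughout the parity class. ∎

### Step 4. The total increase of the log-determinant

For $0\le j<L$ put $w_j=2^jb$, so that $w_{L-1}\le1/\lambda_0<2w_{L-1}$. Let $t_j$ be the largest $t\le T$ with $\operatorname{ed}(w_jG_t)\le b$. It exists because $G_0$ has rank one. Since $\operatorname{tr}G_t=1$, we have $T=t_0\ge t_1\ge\cdots$.

Partition $\{0,\dots,T\}$ into the possibly empty intervals
$$\mathcal I_j=(t_{j+1},t_j]\quad(j<L-1),\qquad \mathcal I_{L-1}=[0,t_{L-1}].$$
Every $\alpha$ satisfying (6) obeys
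$$\sum_{t\in\mathcal I_j}\alpha_t\le2w_j. \tag{9}$$
For $j=L-1$ this follows from $\alpha_{\ge0}\le1/\lambda_0$. For $j<L-1$ with $\mathcal I_j\neq\emptyset$, put $s=t_{j+1}+1$. Then $\operatorname{ed}(2w_jG_s)>b\ge\operatorname{ed}(\alpha_{\ge s}G_s)$, so $\alpha_{\ge s}<2w_j$.

Now let $u\ge1$. Since $\log\frac{1+2a}{1+a}\le\frac a{1+a}$ for $a\ge0$, we have, for $1\le j<L$,
$$H(uw_j,t_j)-H(uw_{j-1},t_j)\le\operatorname{ed}(uw_{j-1}G_{t_j})\le ub.$$
Also $H(uw_0,t_0)\le\operatorname{tr}(uw_0G_{t_0})=ub$. Setting $t_L=0$ and regrouping terms gives
$$\sum_{j=0}^{L-1}\big[H(uw_j,t_j)-H(uw_j,t_{j+1})\big]\le ubL. \tag{10}$$

### Step 5. Assembling the envelope

For $0\le i\le r$, apply Step 3 to $\mathcal I_j$ with weight $2^iw_j$. Use $\mathbb R^n$ if $\mathcal I_j$ is empty. By (8) and (10), the codimensions sum over $j$ to at most $20\ell^32^ibL$.

Let $W_{j,i}$ be the intersection of the subspaces obtained for $\mathcal I_j$ at levels $0,\dots,i$. Then $W_{j,0}\supseteq\dots\supseteq W_{j,r}$, and
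$$\sum_j\operatorname{codim}W_{j,i}\le40\ell^32^ibL,\qquad w_j\,v^\top G_sv\le10\cdot2^{-i}\|v\|^2\quad(s\in\mathcal I_j,\ v\in W_{j,i}). \tag{11}$$

For $i<r$, let $P_{j,i}$ project onto $W_{j,i}\cap W_{j,i+1}^\perp$. Let $P_{j,r}$ project onto $W_{j,r}$. Define
$$V=\Big(\bigcap_jW_{j,0}\Big)^\perp,\qquad B=20(r+1)\sum_j\sum_{i<r}2^{-i}P_{j,i}.$$
By (11), $\dim V\le40\ell^3bL$ and $\operatorname{tr}B\le1600\,r(r+1)\ell^3bL$. This is the required size.

Let $v\perp V$. For each $j$ we have $v=\sum_{i\le r}P_{j,i}v$. For $s\in\mathcal I_j$, Cauchy–Schwarz and (11) give
$$w_j\,v^\top G_sv\le10(r+1)\sum_{i\le r}2^{-i}\|P_{j,i}v\|^2.$$
Multiply by $\alpha_s/w_j$, sum over $s$ and $j$, and use (9):
$$\sum_s\alpha_s\,v^\top G_sv\le v^\top Bv+20(r+1)L\,2^{-r}\|v\|^2\le v^\top Bv+\eta\|v\|^2.$$
Together with (6), this proves (2).

The $t_j$ are found by binary search. The subspaces come from $O(Lr2^\ell)$ eigendecompositions of order $n$, which gives the running time. ∎

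## Appendix C. Proofs of Theorem 7.1 and Corollary 7.2

**Proof of Theorem 7.1.** We have $\dim V_1\le\dim V+\operatorname{tr}B$ and $\operatorname{tr}F\le2(\dim V+\operatorname{tr}B)$. The number of labels follows from Theorem 4.1.

*The first sample.* By (2), every admissible $A$ satisfies
$$v^\top Av\le2\|v\|^2\qquad(v\perp V_1). \tag{12}$$
For $v=P_{V_1^\perp}y$, Cauchy–Schwarz and (1) give
$$\|v\|^4=(v^\top y)^2\le v^\top(I+A)v\cdot y^\top(I+A)^{-1}y\le3\|v\|^2\,nJ^*_{K,\lambda}.$$
This holds for all admissible pairs. By Fact 5.1, the residual $z=y-\hat y_0$ therefore satisfies
$$\mathbb E\|z\|^2\le6nJ_{\min}. \tag{13}$$

*One quadratic form for all models.* The matrix $S=A(I+A)^{-1}$ satisfies $0\preceq S\preceq I$ and $S\preceq A$. Split any vector $u$ into its components in $V$ and $V^\perp$. By (2),
$$u^\top Su\le2\|P_Vu\|^2+2(P_{V^\perp}u)^\top A(P_{V^\perp}u)\le u^\top(F+4\eta I)u.$$
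By (1), the supremum in the theorem is thus at most $\frac1n(y-\hat y)^\top(F+4\eta I)(y-\hat y)$.

*The second sample.* Condition on the first sample and put $\hat z=\frac1m\sum_kz_{i_k}e_{i_k}/p_{i_k}$. Then
$$y-\hat y=(I-\Pi)z+u,\qquad u=\Pi(z-\hat z).$$
If $p_i=0$, then $Fe_i=0$ and hence $\Pi e_i=0$. So $u$ has mean zero. Since $\Pi F\Pi\preceq F$,
$$\mathbb E\,u^\top Fu\le\frac1m\sum_{i:\,p_i>0}\frac{z_i^2F_{ii}}{p_i}\le\eta\|z\|^2.$$
The form $F+4\eta I$ is at most $5\eta I$ on the kernel of $\Pi$ and at most $5F$ on its range. It has no cross term between these two spaces. Therefore
$$\mathbb E\,(y-\hat y)^\top(F+4\eta I)(y-\hat y)\le10\eta\|z\|^2.$$
With (13) and $\eta=\varepsilon/60$, this is the first claim.

Finally, $\|u\|^2\le u^\top Fu/\eta$, so conditionally $\mathbb E\|y-\hat y\|^2\le2\|z\|^2$. With (13), this is the second claim. ∎

**Proof of Corollary 7.2.** Construct $V_1$ with $\eta=1/4$. Then $\dim V_1=O(D)$ and (12) holds. Let $(K,\lambda)$ be admissible, and let $\mathbf f=(f(x_i))_i$. For every unit vector $v\perp V_1$, the reproducing property gives
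$$|v^\top\mathbf f|\le\|f\|_K\sqrt{n\lambda\,v^\top Av}\le\sqrt{2n\lambda}\,\|f\|_K.$$
Hence $\frac1n\|\mathbf f-P_{V_1}\mathbf f\|_1\le\sqrt{2\lambda}\,\|f\|_K$. So $V_1$ contains a vector whose MAE is at most $\operatorname{MAE}(f)+\sqrt{2\lambda}\,\|f\|_K$.

We now apply the theorem of Parulekar et al. (2021). For a subspace of dimension $D'$, sample $O(\varepsilon^{-2}D'\log(D'/\varepsilon))$ coordinates according to its $\ell_1$ Lewis weights, which do not depend on $y$. With probability at least $0.9$, the reweighted $\ell_1$ fit has error within a factor $1+\varepsilon$ of the best $\ell_1$ error in the subspace. Taking this subspace to be $V_1$ proves the corollary. ∎

## Appendix D. Proof of Theorem 7.3

Use the pool of Section 6 with
$$L'=\lceil L/2\rceil,\qquad \nu=\Big\lfloor\frac{b-1}{6\varepsilon}\Big\rfloor\ge\frac b{24\varepsilon}.$$
Then $n\le\nu4^{L'}/3$ and $\Delta\le4^{L'}\le4/(b\lambda_0)$.

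*The models.* For group $g$, take $K(x,x')=\exp(-16^g\|x-x'\|^2)$ and choose $\lambda$ so that $1/(n\lambda)=w:=3\varepsilon4^{-g}$. Then $1/\lambda\le\varepsilon\nu4^{L'}\le1/\lambda_0$.

For a location $a$ in group $j$, let $\mathbf 1_a\in\mathbb R^n$ indicate its $4^j$ copies, and put $u_a=\exp(-16^{g-j})$. Distinct locations are orthogonal. With $u=\sum_au_a\mathbf 1_a$, this gives
$$A=w\,uu^\top+w\sum_a(1-u_a^2)\mathbf 1_a\mathbf 1_a^\top. \tag{14}$$
The effective dimension is subadditive and is bounded by both rank and trace. Since $1-u_a^2\le\min(1,2\cdot16^{g-j})$,
$$\operatorname{ed}(A)\le1+3\varepsilon\nu\Big(\sum_{j\le g}4^{j-g}+2\sum_{j>g}4^{g-j}\Big)\le1+6\varepsilon\nu\le b.$$
So each of these $L'$ pairs is admissible.

*The labels.* Suppose $m\le bL/(96\varepsilon)$. Then $m\le\nu L'/2$. Run the algorithm with $y=0$. Among the $\nu L'$ locations there is one, say $a$ in group $g$, none of whose copies is queried with probability at least $1/2$.

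Now take $y=\pm\mathbf 1_a$ and request the model of group $g$. By (14),
$$A\succeq c\,\frac{yy^\top}{\|y\|^2},\qquad c=3\varepsilon(1-e^{-2})>2\varepsilon.$$
Hence $y^\top(I+A)^{-1}y\le\|y\|^2/(1+c)$ and $y^\top A(I+A)^{-1}y\ge c\|y\|^2/(1+c)$. By (1), $Q(f_y)\ge cJ^*_{K,\lambda}>0$.

Use the same random choices for $y=0$ and for both signs. With probability at least $1/2$, the algorithm sees only zeros and returns the same $\hat f$ for both signs. On this event,
$$Q(\hat f-f_y)+Q(\hat f+f_y)\ge2Q(f_y).$$
For one of the two signs, the expected excess objective is therefore at least $cJ^*_{K,\lambda}/2>\varepsilon J^*_{K,\lambda}$. This contradicts the assumed guarantee. ∎
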